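# Short Convergence Proofs for SNOWFL: Owen Values and Masked Aggregation by Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

SNOWFL is a federated learning method that weights masked client updates by Owen-style values. Its main convergence theorem says that Owen values approach Shapley values as groups are refined, with an explicit error bound. We derive this from one identity and no lemmas. The limit follows under the original hypotheses, and the printed bound follows for all nonnegative marginals, which include SNOWFL's. For signed marginals the printed constant is false, and the same identity gives the sharp one. We also treat SNOWFL's main optimization rate, which is false as printed, even for the method's own weights. Two applications of Cauchy–Schwarz and a standard descent step give a corrected rate with a tight heterogeneity term, under fewer assumptions. With an explicit sampling hypothesis we recover the printed inequality, with constants that depend on coverage and delay.

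## 1 Introduction

Devices in a federation differ in the models they can train and in the value of their data. SNOWFL (Anonymous, cited below as [S]) sorts them into tiers, gives each tier a pruned subnetwork, and weights updates by estimated contribution.

Two results support this design. The *main convergence theorem* [S, Theorem A.6] compares grouped and ungrouped valuation. Its proof uses a monotonicity lemma for sets of permutations and a total-variation lemma. The *main rate* [S, Theorem B.4] bounds the average squared gradient. Its proof uses three lemmas, two chains of Young's inequality, a bound on the masking error, and a penalty for early exits.

Most of this can be removed by centering. Marginal gains, centered at the Owen value, sum to zero over the compatible orderings. Client gradients, centered at the global gradient, have weighted mean zero. In each case only the deviation from the reference weights has to be estimated. The shorter arguments also show where the printed statements need repair. Our contributions are as follows:

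- We prove Theorem A.6 from one identity, with the range of the marginals as the constant (Theorem 4.1). This is at least as strong as the printed bound for nonnegative marginals. For signed marginals a factor of 2 is unavoidable (Remark 4.2).

- We prove a nonconvex rate for weights that may depend arbitrarily on the current updates (Theorem 5.1). It needs no assumption on masking error or exits. We then obtain the printed inequality under exchangeable sampling (Corollary 5.2) and a strongly convex contraction (Corollary 5.3).

- We show that Theorem B.4 cannot be proved as printed. The same example attains our heterogeneity term (Proposition 5.4).

## 2 Related Work

### 2.1 Valuation with Coalition Structures

The two values are due to Shapley (1953) and Owen (1977), and their agreement on the partition into singletons is classical. The idea of measuring their difference by the fraction of compatible orderings is taken from [S]. Our identity is the elementary calculation behind the usual total-variation estimate for conditioning on an event. Doing it directly removes both lemmas of [S] and gives the correct constant.

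### 2.2 Biased and Masked Aggregation

Our descent step is the standard one for biased gradients; see Ajalloeian & Stich (2020). Reducing an aggregation rule to an inexact gradient is familiar in Byzantine-robust learning (Allouah et al., 2023; Gaucher et al., 2026). The FedNova analysis of Wang et al. (2020) bounds the bias of mismatched weights by a chi-square divergence, using centering and Cauchy–Schwarz, and gives a lower bound. We apply that device to each coordinate, and our counterexample is an instance of their objective inconsistency. The minimum coverage index comes from Zhou et al. (2023), whose estimates already contain the ratio $N/\Gamma_{\min}$. The drift and delay estimates are routine in local and asynchronous SGD (Stich, 2019; Lian et al., 2015).

None of these tools is new. What we add is the short derivation for SNOWFL and the corrections. We know of no treatment of these two theorems other than [S].

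## 3 Preliminaries

### 3.1 Shapley and Owen Values

Let $\nu$ be a real function on the subsets of $\{1,\dots,N\}$. For an ordering $\pi$, let $f_i(\pi)=\nu(S\cup\{i\})-\nu(S)$, where $S$ is the set of clients preceding $i$. The Shapley value $\phi_i$ is the mean of $f_i$ over all orderings.

For a partition $\mathcal P=\{P_1,\dots,P_m\}$, let $\Pi(\mathcal P)$ be the set of orderings in which every block is contiguous. The Owen value $\mathrm{Ow}_i(\mathcal P)$ is the mean of $f_i$ over $\Pi(\mathcal P)$. Ordering first the blocks and then their members gives

$$q(\mathcal P):=\frac{|\Pi(\mathcal P)|}{N!}=\frac{m!\prod_g|P_g|!}{N!}.$$

### 3.2 Masked Local Training

The objective is $F=\sum_i p_iF_i\ge F_\star$, with fixed weights $p_i>0$ that sum to one. In round $t$ the clients are partitioned into tiers $P_{g,t}$ of mass $p_{g,t}=\sum_{i\in P_{g,t}}p_i$. We omit $t$ from quantities internal to a round.

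Client $i$ has a diagonal $0/1$ mask $M_i$ and starts from $x_i^0=w^{t-\tau_i}$, where $\tau_i$ is its delay. It takes $E$ steps with stochastic gradients $\tilde g_i^e$:

$$x_i^{e+1}=x_i^e-\gamma M_i\tilde g_i^e,\qquad u_i=\frac1E\sum_{e=0}^{E-1}\tilde g_i^e.$$

Participants report $M_iu_i$. For the analysis, the other clients run the same steps virtually.

In coordinate $j$ the server uses a probability vector $(\alpha_i^{(j)})_{i\le N}$ supported on the participants that retain $j$. Masked entries have weight zero, so the update [S, (16)–(18)] is

$$w^{t+1}=w^t-\eta\,Au,\qquad (Av)_j:=\sum_i\alpha_i^{(j)}v_{ij}. \tag{1}$$

The masks do not appear in (1), which is why we need no assumption on masking error.

## 4 Convergence of Owen Values to Shapley Values

**Plain-language summary.** The Owen value is already the mean over the compatible orderings. Only the remaining orderings can move the Shapley value away from it.

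### 4.1 Assumptions and definitions

Theorem A.6 of [S] has two hypotheses. *Bounded marginals* means that $|f_i|\le B$. *Eventual refinement* means that the random partitions $\mathcal P_t$ eventually only split, and tend almost surely to the partition $\mathcal P_{\rm fine}$ into singletons. Its conclusions are

$$\mathbb E\,\mathrm{Ow}_i(\mathcal P_t)\to\phi_i,\qquad |\mathbb E\,\mathrm{Ow}_i(\mathcal P_t)-\phi_i|\le B\,(1-q(\mathcal P_t)). \tag{2}$$

When $\mathcal P_t$ is random, we read the right side in expectation.

Put $D_i=\max f_i-\min f_i$. Then $D_i\le B$ if the marginals are nonnegative, and $D_i\le2B$ in general.

### 4.2 Main convergence theorem

**Theorem 4.1** (Owen to Shapley). *For every game, partition and client,*

$$|\mathrm{Ow}_i(\mathcal P)-\phi_i|\le D_i\,(1-q(\mathcal P)). \tag{3}$$

*Under eventual refinement, $\mathbb E|\mathrm{Ow}_i(\mathcal P_t)-\phi_i|\to0$.*

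*Proof.* The numbers $f_i(\pi)-\mathrm{Ow}_i(\mathcal P)$ sum to zero over $\Pi(\mathcal P)$. Hence

$$\phi_i-\mathrm{Ow}_i(\mathcal P)=\frac1{N!}\sum_{\pi\notin\Pi(\mathcal P)}\big(f_i(\pi)-\mathrm{Ow}_i(\mathcal P)\big).$$

Each term has absolute value at most $D_i$, which gives (3). There are finitely many partitions, so almost surely $\mathcal P_t=\mathcal P_{\rm fine}$ for all large $t$. Since $q(\mathcal P_{\rm fine})=1$, bounded convergence gives the limit. $\square$

*Meaning.* The limit in (2) always holds. The bound in (2) holds with $B$ for nonnegative marginals and with $2B$ for arbitrary ones, on every sample path.

*Remark 4.2* (The factor 2 is necessary). Take $N=3$ and $\nu(S)=|S|\bmod2$, so that $B=1$. Let $\mathcal P_0=\{\{1,2\},\{3\}\}$, followed by singletons. In a compatible ordering client 3 is first or last, so $\mathrm{Ow}_3(\mathcal P_0)=1$. On the other hand $\phi_3=1/3$. The gap is $2/3$, whereas (2) allows only $1/3$. Equality holds in (3).

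*Remark 4.3* (Monotonicity). The proof in [S] asserts that refinement enlarges $\Pi(\mathcal P)$. This fails: a single block of three clients has six compatible orderings, and its refinement $\mathcal P_0$ has four. Our proof does not compare successive partitions.

### 4.3 Link to the SNOWFL utility

The utility [S, (7)] has nonnegative marginals, so (2) holds for it as printed. Within a round that utility is in fact additive over clients. Thus $D_i=0$, and its exact Owen and Shapley values agree for every partition.

## 5 Convergence of the Training Iterates

**Plain-language summary.** The server performs gradient descent with an error. One part of the error comes from using weights other than $p$. The other comes from inexact client gradients. Each part needs one application of Cauchy–Schwarz.

**Assumptions.** We keep the numbering of [S].

- **(A1)** Each $\nabla F_i$ is $L$-Lipschitz.
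- **(A2)** Given everything determined before local step $e$, the vector $\tilde g_i^e$ has mean $\nabla F_i(x_i^e)$ and variance at most $\sigma_i^2$.
- **(A3)** At every point, the $p$-weighted variance of the client gradients within tier $g$ is at most $\sigma^2_{{\rm intra},g}$. The variance of the tier means, weighted by $p_{g,t}$, is at most $\sigma^2_{\rm inter}$.
- **(A4)** $\|\nabla F_i\|\le G$ at all server and local iterates.
- **(A5–A6)** Coverage and balancing, of which we use only the consequence $\sum_i(\alpha_i^{(j)})^2\le c_w/\Gamma_{\min}$ for all $j$.
- **(A7)** The delays satisfy $0\le\tau_i\le\min(K,t)$.

We do not use (A8), which bounds the masking error by $\delta$, or (A9), which gives exit $b$ a Lipschitz constant $L_b$.

**Notation.** Write

$$R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2,\qquad \overline{\Delta w^2}=\frac1T\sum_{t<T}\mathbb E\|w^{t+1}-w^t\|^2,\qquad \bar\sigma^2=\frac1N\sum_i\sigma_i^2,$$

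$$H_t=\sum_gp_{g,t}\,\sigma^2_{{\rm intra},g}+\sigma^2_{\rm inter},\qquad H=\frac1T\sum_{t<T}\mathbb EH_t,\qquad \kappa=\frac{c_w}{\Gamma_{\min}\min_ip_i}\ge1.$$

For uniform $p$, the number $\kappa$ is $c_w$ divided by the coverage fraction $\Gamma_{\min}/N$.

### 5.1 Main rates

**Theorem 5.1** (Nonconvex rate). *Assume (A1)–(A7) and $\eta\le1/L$. The weights may depend on the current updates. Then*

$$R_T\le\frac{2(F(w^0)-F_\star)}{\eta T}+\Big(\sqrt{(\kappa-1)H}+\sqrt{3\kappa\Lambda}\Big)^2, \tag{4}$$

*where*

$$\Lambda=\frac{\bar\sigma^2}{E}+(\gamma LE)^2(\bar\sigma^2+G^2)+L^2K^2\,\overline{\Delta w^2}.$$

*Proof.* **Descent.** Write $\nabla F$ for $\nabla F(w^t)$. Smoothness and $\eta L\le1$ give

$$F(w^{t+1})-F(w^t)\le-\eta\langle\nabla F,Au\rangle+\frac\eta2\|Au\|^2=-\frac\eta2\|\nabla F\|^2+\frac\eta2\|Au-\nabla F\|^2. \tag{5}$$

**Aggregation.** Put $h_i=\nabla F_i(w^t)-\nabla F$ and $r_i=u_i-\nabla F_i(w^t)$, so that $Au-\nabla F=Ah+Ar$. Since $\sum_ip_ih_i=0$, Cauchy–Schwarz gives

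$$(Ah)_j^2=\Big(\sum_i(\alpha_i^{(j)}-p_i)h_{ij}\Big)^2\le\Big(\sum_i\frac{(\alpha_i^{(j)})^2}{p_i}-1\Big)\sum_ip_ih_{ij}^2.$$

For any family $v$, it also gives $(Av)_j^2\le(c_w/\Gamma_{\min})\sum_iv_{ij}^2$. Sum both inequalities over $j$. The law of total variance and (A3) give $\sum_ip_i\|h_i\|^2\le H_t$, and $c_w/\Gamma_{\min}\le\kappa/N$. Therefore, on every sample path,

$$\|Ah\|^2\le(\kappa-1)H_t,\qquad \|Av\|^2\le\frac\kappa N\sum_i\|v_i\|^2. \tag{6}$$

**Client error.** Split $r_i$ into noise, drift and staleness:

$$r_i=\underbrace{\frac1E\sum_e\big(\tilde g_i^e-\nabla F_i(x_i^e)\big)}_{n_i}+\underbrace{\frac1E\sum_e\big(\nabla F_i(x_i^e)-\nabla F_i(x_i^0)\big)}_{d_i}+\underbrace{\nabla F_i(x_i^0)-\nabla F_i(w^t)}_{s_i}.$$

The summands of $n_i$ are orthogonal in $L^2$ by (A2). The vector $x_i^e-x_i^0$ is a sum of at most $E$ local steps, each with second moment at most $\gamma^2(\sigma_i^2+G^2)$. The vector $w^t-x_i^0$ is a sum of at most $K$ server steps. By (A1),

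$$\mathbb E\|n_i\|^2\le\frac{\sigma_i^2}E,\qquad \mathbb E\|d_i\|^2\le(\gamma LE)^2(\sigma_i^2+G^2),\qquad \mathbb E\|s_i\|^2\le L^2K\!\!\sum_{\ell=(t-K)_+}^{t-1}\!\!\mathbb E\|w^{\ell+1}-w^\ell\|^2. \tag{7}$$

Let $\Lambda_t$ be the sum of these three bounds, averaged uniformly over $i$. By (6), $\mathbb E\|Ar\|^2\le3\kappa\Lambda_t$. Each server step is counted in at most $K$ rounds, so $\frac1T\sum_{t<T}\Lambda_t\le\Lambda$.

By the triangle inequality in $L^2$, the time average of $\mathbb E\|Ah+Ar\|^2$ is at most the square in (4). Take expectations in (5) and telescope. $\square$

*Meaning.* The average squared gradient falls at rate $1/T$ to an explicit floor. Applying (6) to $v=u$ gives $\overline{\Delta w^2}\le\eta^2\kappa(\bar\sigma^2+G^2)$, so the floor can be bounded before training.

**The printed rate.** Let $\pi_{g,t}$ be the total aggregation weight of tier $g$ before per-coordinate normalization, and let $\bar\pi_g=\frac1T\sum_{t<T}\mathbb E\pi_{g,t}$. Let $\lambda_b$ be the exit-loss weights, which are nonnegative and not all zero, and take $L_b>0$. Theorem B.4 of [S] asserts, for $\eta\le1/(2L)$, that

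$$\begin{aligned}R_T\le{}&\frac{4(F(w^0)-F_\star)}{\eta T}+\frac{4C_{\rm exit}}\eta\sum_b\lambda_bL_b^2\;\overline{\Delta w^2}\\&+8\Big[\frac{c_w}{\Gamma_{\min}}\sum_g\bar\pi_g\sigma^2_{{\rm intra},g}+\sigma^2_{\rm inter}+C_1K^2\bar\sigma^2+\delta^2+C_2\gamma LE(\bar\sigma^2+G^2)\Big].\end{aligned} \tag{8}$$

There $C_1$ and $C_2$ are universal, and $C_{\rm exit}$ is unspecified.

The factor $1/\Gamma_{\min}$ in (8) treats differences between clients as mean-zero noise. This requires randomness of the kind mentioned in [S, Remark B.7], but the theorem does not assume it. We use the following precise version.

- **(R)** The $p_i$ are uniform. Each round's tiers, participants, weights and delays are chosen before its minibatches. Given the earlier rounds, each vector $(\alpha_i^{(j)})_{i\le N}$ is exchangeable. Finally, $\mathbb E\pi_{g,t}=\mathbb Ep_{g,t}$.

For example, one may draw tiers of fixed sizes uniformly at random, sample the same fraction of each, and weight the participants equally.

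**Corollary 5.2** (The printed inequality under sampling). *Assume (A1)–(A7), (R) and $\eta\le1/(2L)$. Then (8) holds, even without the term $\delta^2$, with*

$$C_1=0,\qquad C_2=\frac{\sqrt\kappa}4,\qquad C_{\rm exit}=\frac{(1+2\kappa K^2)L}{4\sum_b\lambda_bL_b^2}.$$

*Proof.* Let $\theta=\min(1,c_w/\Gamma_{\min})$. Condition on the earlier rounds and fix $j$. Exchangeability, $\sum_ih_i=0$ and $\alpha_i\ge0$ give

$$\mathbb E(Ah)_j^2=\big(\mathbb E\alpha_1^2-\mathbb E\alpha_1\alpha_2\big)\sum_ih_{ij}^2\le\frac\theta N\sum_ih_{ij}^2.$$

(If $N=1$, then $h=0$.) Hence $\mathbb E\|Ah\|^2\le\theta\,\mathbb EH_t$.

The weights precede the minibatches, so $\mathbb E\langle\nabla F,An\rangle=0$. Smoothness and the inequality $-\langle a,a+b\rangle\le\frac12(\|b\|^2-\|a\|^2)$ then give

$$\mathbb E[F(w^{t+1})-F(w^t)]\le-\frac\eta2\mathbb E\|\nabla F\|^2+\frac\eta2\mathbb E\|Ah+Ad+As\|^2+\frac L2\mathbb E\|w^{t+1}-w^t\|^2.$$

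Telescoping, with (6) and (7), yields

$$R_T\le\frac{2(F(w^0)-F_\star)}{\eta T}+3\theta H+3\kappa(\gamma LE)^2(\bar\sigma^2+G^2)+\Big(3\kappa L^2K^2+\frac L\eta\Big)\overline{\Delta w^2}.$$

By (R), $\theta H$ is at most the sum of the first two bracketed terms of (8). The last coefficient is at most $(1+2\kappa K^2)L/\eta$. For the drift term put $y=8C_2\gamma LE$. If $y\le1$, then $3\kappa(\gamma LE)^2=3y^2/4\le y$. If $y>1$, then (8) already follows from $R_T\le G^2$. $\square$

**Corollary 5.3** (Strongly convex contraction). *Assume (A1)–(A7). Let $F$ be $\mu$-strongly convex with minimizer $w^\star$, and let $\eta\le\mu/L^2$. With $\Lambda_t$ as defined after (7),*

$$\mathbb E\|w^{t+1}-w^\star\|^2\le\Big(1-\frac{\eta\mu}2\Big)\mathbb E\|w^t-w^\star\|^2+\frac{3\eta}\mu\Big(\sqrt{(\kappa-1)\mathbb EH_t}+\sqrt{3\kappa\Lambda_t}\Big)^2.$$

*Proof.* Put $a=w^t-w^\star-\eta\nabla F(w^t)$ and $b=Ah+Ar$, so that $w^{t+1}-w^\star=a-\eta b$. Strong convexity and smoothness give

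$$\|a\|^2\le(1-2\eta\mu+\eta^2L^2)\|w^t-w^\star\|^2\le(1-\eta\mu)\|w^t-w^\star\|^2.$$

Since $\eta\mu\le1$, Young's inequality gives $\|a-\eta b\|^2\le(1+\eta\mu/2)\|a\|^2+(3\eta/\mu)\|b\|^2$. Apply (6) and (7). $\square$

*Meaning.* This is the contraction factor of [S, Theorem B.6], with our error bound in place of its residual. It matters here that (A4) is imposed only along the iterates, since a strongly convex function cannot have a globally bounded gradient.

### 5.2 Necessity of the correction

**Intuition.** A persistent preference for some clients does not average out as the federation grows.

**Proposition 5.4** (Counterexample and tightness). *Under (A1)–(A9) alone, (8) fails for every choice of universal constants $C_1,C_2$, whatever $C_{\rm exit}$ is. In (4), the quantity $(\kappa-1)H$ cannot be replaced by any smaller multiple of itself.*

*Proof.* Take one coordinate, one tier, and $N=3k$ clients with uniform $p$. Use full participation, no masks, exact gradients, $E=1$, $K=0$, $w^0=0$, and any Lipschitz exit map. Put $\rho=\exp(1)$ and $F_i(w)=a_i\sin w$, where

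- $2k$ clients have $a_i=\rho$ and weight proportional to $1$;
- $k$ clients have $a_i=-2$ and weight proportional to $\rho$.

The assumptions hold globally, with $L=G=\rho$, $\Gamma_{\min}=N$, $\bar\sigma=\sigma_{\rm inter}=\delta=0$, and

$$c_w=\kappa=\frac{3(2+\rho^2)}{(2+\rho)^2},\qquad H=\sigma^2_{\rm intra}=\frac{2(2+\rho)^2}9.$$

The weighted gradients cancel, so the server never moves. Thus $\overline{\Delta w^2}=0$ and, for every $T$,

$$R_T=F'(0)^2=\frac{4(\rho-1)^2}9=(\kappa-1)H>1.$$

Fix $\eta=1/(2L)$, and let $k,T\to\infty$ and $\gamma\to0$. The right side of (8) tends to $0$. The right side of (4) tends to $(\kappa-1)H$. $\square$

*Remark 5.5* (SNOWFL produces these weights). Take equal data sizes and set both mixing parameters in [S, (10)] to zero. The diversity scores [S, (9)] of the two types are $2k/(3k-1)$ and $4k/(3k-1)$. Min–max normalization sends them to $0$ and $1$, and the softmax gives the ratio $1:\rho$.

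*Remark 5.6* (The noise term is also needed). Give every client the same loss $F$ from the example. In each round, deal out the numbers $a_i\cos w$ as stochastic gradients by a fresh uniform permutation, and let the weights follow them. These gradients are unbiased and $H=0$, yet the server again never moves. So when weights depend on the updates, the bound needs a noise term that survives $K=0$ and $\gamma\to0$, as in (4).

## 6 Conclusion

SNOWFL's valuation theorem follows from one centered sum. Its optimization analysis reduces to a standard descent step, two Cauchy–Schwarz inequalities, and routine estimates of the client error. These arguments give the sharp constant for valuation and a tight heterogeneity term for training.

**Limitations and future work.** We do not prove the bound in (2) for signed marginals, or (8) under its printed hypotheses, because both are false. Corollary 5.2 adds hypothesis (R), which contribution-based weights generally violate, and its $C_2$ depends on $\kappa$. Theorem 5.1 is the statement that covers such weights. Our results concern the exact Owen value and the per-coordinate update analyzed in the appendices of [S]. We do not address its cosine-similarity corollary. Whether the particular form of SNOWFL's weights permits a smaller noise coefficient in (4) is left open.

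## References

Ajalloeian, A. and Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. (2023). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*. arXiv:2302.01772.

Anonymous [S]. SNOWFL: Efficient and heterogeneous federated learning with SNip-OWen-values. Manuscript.

Gaucher, R., Dieuleveut, A., and Hendrikx, H. (2026). From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

Lian, X., Huang, Y., Li, Y., and Liu, J. (2015). Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*.

Owen, G. (1977). Values of games with a priori unions. In *Mathematical Economics and Game Theory*, 76–88. Springer.

Shapley, L. S. (1953). A value for n-person games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press.

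Stich, S. U. (2019). Local SGD converges fast and communicates little. *ICLR*.

Wang, J., Liu, Q., Liang, H., Joshi, G., and Poor, H. V. (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*. arXiv:2007.07481.

Zhou, H., Lan, T., Venkataramani, G., and Ding, W. (2023). Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. *NeurIPS*. arXiv:2310.08670.
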